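# On Johnson–Lindenstrauss Transforms with Tied Kronecker Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker sketches compress a tensor of order $d$ by multiplying each mode by its own random matrix. We ask whether one matrix can serve all modes, so that the sketch keeps the symmetries of its input. No real matrix with few rows can do this, but a complex Gaussian matrix can. For tensors whose symmetry type is a partition $\lambda$ of $d$, we show that $(2+o(1))\,\varepsilon^{-2}\log(1/\delta)\sum_i\lambda_i^2$ rows are necessary and sufficient for distortion $\varepsilon$ and failure probability $\delta$. The lower bound holds for every distribution of the matrix and every decoder. We also give a real sketch with a trace correction, and we improve the dimension reduction for Gaussian polynomials of Ghazi, Kamath and Raghavendra from exponential to quadratic in the degree.

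## 1 Introduction

Communication is a major cost in distributed training, where a server minimizes the average loss
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x)$$
of $G$ honest workers hidden among $M$ participants. Shestakov, Aletov and Beznosikov [1] reduce this cost with Johnson–Lindenstrauss (JL) transforms [2], which retain the inner products used to score the workers. A dense transform is too large to store, so they compress a gradient tensor $X$ of order $d$ by
$$X\mapsto(S_d\otimes\cdots\otimes S_1)X,\tag{1}$$
with independent factors having $O(d^2\varepsilon^{-2}\log(2d/\delta))$ rows each. Such modewise maps were studied in [3], and related structured sketches in [4, 5]. The composition results of [6] reduce the number of rows to $O(d\,\varepsilon^{-2}\log(2/\delta))$.

The analysis of (1) conditions on one factor at a time and therefore needs independence. Independence has two costs: $d$ matrices must be stored, and a symmetric or antisymmetric tensor loses its symmetry when compressed. Both disappear if the factors are *tied*:
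$$X\mapsto S^{\otimes d}X.\tag{2}$$
Can (2) be a JL transform, and how many rows must $S$ have?

Earlier results cover special cases. For $d=2$ and real $S$, Bluhm and Stilck França [7] bound the error in terms of the nuclear norm and prove an obstruction for the Frobenius norm. Swartworth and Woodruff [8] subtract a trace term from $SXS^\top$ to estimate eigenvalues. Volume-preserving embeddings [9] treat single wedge products $v_1\wedge\cdots\wedge v_d$, and Barvinok [10] restricts a special class of polynomials to random subspaces.

The closest result for higher orders is due to Ghazi, Kamath and Raghavendra [11]. They substitute a random linear map into a multilinear polynomial of degree $d$, which amounts to applying (2) to its coefficient tensors. Their bound on the target dimension is exponential in $d$. We know of no earlier JL guarantee for (2) on arbitrary tensors.

**Our contributions.** We

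- Show that one complex Gaussian matrix gives a JL transform for all tensors, with a number of rows governed by the sum of squared row lengths of a Young diagram (Theorem 1);
- Prove a lower bound for all tied sketches that matches this number, including the leading constant (Theorem 2);
- Obtain real-valued versions of dimension $O(d^2\varepsilon^{-2}\log(2/\delta))$, both for tensors (Theorem 3) and for the map of [11], where multilinearity is no longer needed (Theorem 4).

## 2 Proposed Sketch

### 2.1 Notation

A tensor is an element of $(\mathbb C^n)^{\otimes d}\otimes\mathbb C^N$. The last factor is a *batch mode* and is never compressed, so $A^{\otimes d}$ acts on the first $d$ modes. For example, a $3\times3$ convolution kernel with $n$ input and $n$ output channels has $d=2$ and $N=9$.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a linear map. The letters $C,c$ denote positive universal constants that may change between occurrences. A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts.

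Permuting the first $d$ modes splits a tensor into orthogonal components $\Pi_\lambda X$, indexed by the partitions $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $d$ (see Lemma 2). Symmetric tensors correspond to $\lambda=(d)$ and antisymmetric tensors to $\lambda=(1,\dots,1)$.

**Definition 1 (Type).** Let $\Lambda$ be a nonempty set of partitions of $d$. A tensor has *type* $\Lambda$ if $X=\sum_{\lambda\in\Lambda}\Pi_\lambda X$. We set
$$\|\lambda\|^2=\sum_i\lambda_i^2,\qquad \nu=\max_{\lambda\in\Lambda}\|\lambda\|^2,\qquad c_\lambda(k)=\prod_i\prod_{j=1}^{\lambda_i}(k+j-i).$$

We always have $d\le\nu\le d^2$. If no symmetry is assumed, then $\nu=d^2$.

### 2.2 Tied JL Transforms

Real matrices fail already for $d=2$. The following argument uses the test matrices of [7, Theorem 3.2].

**Lemma 1 (Real factors cannot be tied).** Let $\varepsilon\in(0,1)$ and $\delta<1/3$. Suppose that a random $S\in\mathbb R^{k\times n}$ satisfies $\big|\|SXS^\top\|_F^2-\|X\|_F^2\big|\le\varepsilon\|X\|_F^2$ with probability at least $1-\delta$ for every fixed real $X$. Then $k\ge\frac{1-\varepsilon}{4(1+\varepsilon)}\,n$.

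*Proof.* By Markov's inequality, with probability at least $1-2\delta$ the guarantee holds for at least half of the matrices $e_ie_i^\top$. Some such realization also succeeds on $I_n$. For this realization, $\operatorname{tr}SS^\top\ge\frac n2\sqrt{1-\varepsilon}$ and $(1+\varepsilon)n\ge\|SS^\top\|_F^2\ge(\operatorname{tr}SS^\top)^2/k$. ∎

The obstruction is that squares of real entries add up. Squares of complex Gaussian entries have mean zero, a fact also used to reduce the variance of polynomial sketches [12]. We therefore take a complex matrix and conjugate none of its copies.

**Definition 2 (Tied sketch).** Let $k\ge d$, and let $W\in\mathbb C^{k\times n}$ have independent standard complex Gaussian entries. Define
$$\mathcal S_k(X)=\sum_\lambda c_\lambda(k)^{-1/2}\,W^{\otimes d}\,\Pi_\lambda X.$$

On a single type $\lambda$, this is exactly (2) with $S=c_\lambda(k)^{-1/(2d)}W$. The output has the same type as the input.

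**Theorem 1 (Tied JL transform).** There are universal constants $C,\varepsilon_0>0$ such that, for every fixed $X$ of type $\Lambda$, every $k\ge d$ and every $\varepsilon\in(0,\varepsilon_0]$,
$$\mathbb P\Big[\big|\|\mathcal S_k(X)\|^2-\|X\|^2\big|>\varepsilon\|X\|^2\Big]\le3\exp\Big(-(1-C\sqrt\varepsilon)\frac{\varepsilon^2k}{2\nu}\Big).\tag{3}$$
The same bound, with $\nu=d^2$, holds for $(W/\sqrt k)^{\otimes d}$ on every tensor. In particular, $k\ge C\nu\varepsilon^{-2}\log(2/\delta)$ gives distortion $\varepsilon$ and failure probability at most $\delta$ for all $\varepsilon,\delta\in(0,1)$.

The proof occupies Appendices B.1–B.3. The bound does not depend on $n$, on $N$, or on the rank of $X$. For the upper tail, we show that highest weight vectors maximize all integer moments, in the spirit of Sugita's argument for Husimi functions [13]. For the lower tail, we start from a very tall Gaussian matrix and remove one random direction at a time from all modes at once. This gives a martingale that replaces the conditioning on independent factors.

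### 2.3 Optimality

**Theorem 2 (Lower bound).** Let $\lambda$ be a partition of $d$, let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/8]$, and let $n$ be sufficiently large in terms of $\lambda,\varepsilon,\delta$. Let $S\in\mathbb C^{k\times n}$ have any distribution. Suppose that a measurable decoder $D$ satisfies
$$\mathbb P\Big[\big|D(S,S^{\otimes d}X)-\|X\|^2\big|\le\varepsilon\|X\|^2\Big]\ge1-\delta$$
for every $X\in(\mathbb R^n)^{\otimes d}$ of type $\lambda$. Then, with $\tau=\varepsilon+\varepsilon^2$ and $z=\tau^2k/\|\lambda\|^2$,
$$\Big(\frac12+\frac\tau3\Big)z+\sqrt z\ \ge\ \log\frac1{4\delta}.\tag{4}$$
In particular, $k\ge c\|\lambda\|^2\varepsilon^{-2}\log(1/\delta)$.

The proof is in Appendix B.4. By (3) and (4), the least number of rows that works for type $\lambda$ in every dimension $n$ is
$$\boxed{\,k^*=(2+o(1))\,\frac{\lambda_1^2+\lambda_2^2+\cdots}{\varepsilon^2}\,\log\frac1\delta\,}$$
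as $\varepsilon,\delta\to0$, uniformly in $d$ and $\lambda$. For $d=1$ this agrees with the known constant $4$ for real rows [14]. The table lists the extreme cases, with $k_0=\varepsilon^{-2}\log(1/\delta)$ and $N=1$.

| Tensors | Optimal number of rows | Complex numbers transmitted |
|---|---|---|
| Arbitrary | $(2+o(1))\,d^2k_0$ | $k^d$ |
| Symmetric | $(2+o(1))\,d^2k_0$ | $\binom{k+d-1}{d}\le(Cdk_0)^d$ |
| Antisymmetric | $(2+o(1))\,dk_0$ | $\binom kd\le(Ck_0)^d$ |

On arbitrary tensors, tying thus needs about $d$ times as many rows as the bound from [6] for independent factors. On antisymmetric tensors it needs the same order of rows, and the message is shorter than a full $k^d$ array by a factor of at least $d!$.

### 2.4 Application to Grad-BANT

The method Grad-BANT of [1] uses a trusted loss $f_0$ and a fresh sketch $S_t$ in each iteration. Honest workers send $y_i=S_t\nabla f_i(x^t)$, and the others send arbitrary vectors. Starting from $\omega_i^{-1}=1/M$, the server computes $u_i=S_t^\top y_i$ and $\theta_i=\langle\nabla f_0(x^t),u_i\rangle-\frac{L\gamma}2\|u_i\|^2$, and sets
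$$\omega_i^t=(1-\beta)\omega_i^{t-1}+\beta\frac{(\theta_i)_+}{\sum_j(\theta_j)_+},\qquad x^{t+1}=x^t-\gamma\sum_{i:\,\theta_i>0}\omega_i^tu_i.$$
Here $\beta\in(0,1]$, and the fraction is read as $1/M$ if its denominator vanishes.

**Corollary 1.** Let $x$ range over the real tensors of type $\Lambda$. Suppose that $\nabla f_0$ is $L$-Lipschitz, that $\Delta_0=f_0(x^0)-\inf f_0<\infty$, and that everywhere
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i-\nabla f\|^2\le\delta_1+\delta_2\|\nabla f\|^2,\qquad\|\nabla f_0-\nabla f\|^2\le\eta_0+\eta_1\|\nabla f\|^2.$$
Let $\varepsilon,\delta\in(0,1)$ satisfy $\alpha=1-\eta_1-\varepsilon^2>0$. Let $S_t$ stack the real and imaginary parts of a fresh copy of $\mathcal S_k$, where $k\ge C\nu\varepsilon^{-2}\log(8T/\delta)$, and put $\rho=(4+2\sqrt{n/k})^{2d}$. If $0<\gamma\le\frac{\alpha}{2L\rho(1+\varepsilon)(1+\delta_2)}$, then with probability at least $1-\delta$,
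$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{4M\Delta_0}{\gamma\beta G\alpha T}+\frac{2\eta_0}\alpha+\frac{2L\gamma\rho(1+\varepsilon)\delta_1}\alpha.\tag{5}$$

Appendix C derives this from Theorem 1 and the analysis of [1].

## 3 Real-valued Implementation

### 3.1 Trace-corrected Sketches

Complex arithmetic can be avoided by subtracting the terms responsible for Lemma 1. Let $W,W'\in\mathbb R^{k\times n}$ be independent standard Gaussian matrices, and define the Wick-ordered power
$$\mathcal R(X)=k^{-d/2}\,\mathbb E_{W'}\big[(W+\mathrm iW')^{\otimes d}\big]X.$$
This map is real and linear, depends only on $S=W/\sqrt k$, and commutes with permutations of the modes.

Explicitly, $\mathcal R$ is a sum over partial matchings of the modes. Each matched pair is contracted and replaced by $-I_k/k$, and $S$ acts on the remaining modes. For $d=2$ this gives $SXS^\top-\frac{\operatorname{tr}X}kI_k$, a correction of the kind used in [8]. If all pairwise contractions of $X$ vanish, then $\mathcal R(X)=S^{\otimes d}X$.

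**Theorem 3 (Real tied sketch).** Let $\varepsilon,\delta\in(0,1)$ and $k\ge Cd^2\varepsilon^{-2}\log(2/\delta)$. Then, for every fixed real tensor $X$,
$$\mathbb P\Big[\big|\|\mathcal R(X)\|^2-\|X\|^2\big|>\varepsilon\|X\|^2\Big]\le\delta.$$

### 3.2 Polynomial Extensions

For $s\in[-1,1]$, write $\langle A,B\rangle_s=\mathbb E[A(a)B(b)]$, where $a,b$ are jointly Gaussian standard vectors with $\mathbb E[ab^\top]=sI$. Let $\|A\|_2^2=\langle A,A\rangle_1$. Following [11], a function $A$ on $\mathbb R^n$ is reduced to the function
$$A_W(a)=A\big(W^\top a/\|a\|\big),\qquad a\in\mathbb R^k,$$
where $W\in\mathbb R^{k\times n}$ is standard Gaussian.

**Theorem 4 (Dimension reduction for polynomials).** Let $A,B:\mathbb R^n\to\mathbb R$ be polynomials of degree at most $d$, where $d\ge1$. Let $s\in[-1,1]$, $\varepsilon,\delta\in(0,1)$ and $k\ge Cd^2\varepsilon^{-2}\log(2/\delta)$. Then, with probability at least $1-\delta$,
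$$\big|\langle A_W,B_W\rangle_s-\langle A,B\rangle_s\big|\le\varepsilon\|A\|_2\|B\|_2.$$

For the same map, [11, Theorem 1.7] assumes multilinearity and gives a dimension exponential in $d$. Theorems 3 and 4 are proved in Appendices B.5 and B.6 by one recursion on the degree. We do not claim matching lower bounds for these two maps.

## 4 Conclusion

The factors of a Kronecker sketch can all be equal, provided that the common matrix is complex or a trace correction is applied. In the complex case, the optimal number of rows is proportional to $\sum_i\lambda_i^2$, which ranges from $d$ for antisymmetric tensors to $d^2$ for symmetric ones. Our upper bounds use Gaussian entries. Whether sparse or fast matrices can be tied in the same way remains open.

## Appendix A. Technical Statements

We use the following standard facts from Schur–Weyl duality [15, 16]; item (b) is due to Jucys [17]. For partitions of the same integer, $\mu\trianglelefteq\mu'$ means that every partial sum of $\mu$ is at most the corresponding partial sum of $\mu'$. The *content* of the box in row $i$ and column $j$ is $j-i$.

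**Lemma 2 (Symmetry types).** Let $\chi_\lambda$ be the irreducible characters of the symmetric group, and put $\Pi_\lambda=\frac{\chi_\lambda(\mathrm{id})}{d!}\sum_\pi\chi_\lambda(\pi)\pi$, where $\pi$ permutes the $d$ modes.

(a) The $\Pi_\lambda$ are real, mutually orthogonal projectors that sum to the identity and commute with $A^{\otimes d}$ for every rectangular $A$. On $(\mathbb C^m)^{\otimes d}$, the projector $\Pi_\lambda$ is nonzero exactly when $\lambda$ has at most $m$ parts. An operator commuting with all permutations and all $U^{\otimes d}$, $U$ unitary, is a linear combination of the $\Pi_\lambda$.

(b) $\sum_\pi k^{\operatorname{cyc}(\pi)}\pi=\sum_\lambda c_\lambda(k)\Pi_\lambda$, where $\operatorname{cyc}$ counts cycles.

(c) For a unit vector $u$, let $P_j$ be $uu^*$ acting on mode $j$. On the range of $\Pi_\lambda$, the operator $\sum_jP_j$ has norm at most $\lambda_1$.

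(d) If $X$ has type $\lambda$, then $X^{\otimes p}$, viewed as a tensor with $dp$ compressed modes, has only components $\mu\trianglelefteq p\lambda$.

(e) If $\mu\trianglelefteq\mu'$, then $\mu'$ is reached from $\mu$ through a chain of partitions, each obtained by moving one box to a higher row.

(f) Let $\lambda$ have $r$ parts and column lengths $\lambda'_j$. Then $h_\lambda(g_1,\dots,g_r)=\bigotimes_{j=1}^{\lambda_1}(g_1\wedge\cdots\wedge g_{\lambda'_j})$ has type $\lambda$ for all vectors $g_1,\dots,g_r$.

Items (c) and (d) express that $\lambda$ is the highest weight of the corresponding representation.

We also use the Maurey–Pisier inequality [18]: if $F$ is a locally Lipschitz, integrable function of a real standard Gaussian vector and $p\ge2$, then
$$\|F-\mathbb EF\|_{L^p}\le2\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_{L^p}.\tag{6}$$
Iterating such inequalities over derivatives is a known technique [19]. The following form keeps the constants independent of the number of iterations.

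**Lemma 3 (Recursion on the degree).** Let $\mathcal F_0,\dots,\mathcal F_d$ be families of nonnegative locally Lipschitz functions of a real standard Gaussian vector, all with $\mathbb EF^2\le4$. Suppose that the members of $\mathcal F_0$ are constant. Suppose also that each $F\in\mathcal F_j$, $j\ge1$, satisfies $\|\nabla F\|\le\kappa H$ almost everywhere for some convex combination $H$ of members of $\mathcal F_{j-1}$.

Let $\Phi$ be a polynomial with $\|\nabla\Phi\|\le\kappa(H_1H_2+H_3H_4)$, where each $H_i$ is a convex combination of members of these families. If $\varepsilon,\delta\in(0,1)$ and $\kappa^2\log(2/\delta)\le c\varepsilon^2$, then $\mathbb P[|\Phi-\mathbb E\Phi|>\varepsilon/2]\le\delta$.

*Proof.* Put $p=\max\{2,\log(1/\delta)\}$. For small $c$, we have $4\kappa\sqrt{2p}\le1$ and $64e\kappa\sqrt p\le\varepsilon/2$.

We claim that every member satisfies $\|F\|_{L^{2p}}\le4$. This is clear for $\mathcal F_0$. If it holds for $\mathcal F_{j-1}$, then (6) gives $\|F\|_{L^{2p}}\le2+8\kappa\sqrt{2p}\le4$ for $F\in\mathcal F_j$.

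By (6) and the Cauchy–Schwarz inequality, $\|\Phi-\mathbb E\Phi\|_{L^p}\le64\kappa\sqrt p$. Markov's inequality now bounds the probability by $e^{-p}\le\delta$. ∎

## Appendix B. JL Statements

### B.1 Moments of tied sketches

The first identity below is the classical moment formula for complex Wishart matrices [20].

**Lemma 4 (Averages of tensor powers).** Let $W\in\mathbb C^{k\times n}$ be standard complex Gaussian, and let $u$ be uniform on the unit sphere of $\mathbb C^m$, $m\ge2$. For every order $d$,
$$\mathbb E(W^*W)^{\otimes d}=\sum_\mu c_\mu(k)\Pi_\mu,\qquad\mathbb E(I-uu^*)^{\otimes d}=\sum_\mu b_\mu(m)\Pi_\mu,\qquad b_\mu(m)=\frac{c_\mu(m-1)}{c_\mu(m)},$$
where the second sum runs over partitions with at most $m$ parts. Moreover, if $\mu\trianglelefteq\mu'$, then $c_\mu(k)\le c_{\mu'}(k)$. If in addition $\mu$ has at most $m$ parts, then $b_\mu(m)\le b_{\mu'}(m)$.

*Proof.* By Wick's formula, the entry of $\mathbb E(W^*W)^{\otimes d}$ at multi-indices $a,a'$ is
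$$\sum_{i\in[k]^d}\mathbb E\prod_j\overline{W_{i_ja_j}}\,W_{i_ja'_j}=\sum_\pi k^{\operatorname{cyc}(\pi)}\prod_j\mathbf 1\{a_j=a'_{\pi(j)}\}.$$
Lemma 2(b) gives the first identity.

By Lemma 2(a), the second average equals $\sum_\mu b_\mu\Pi_\mu$ for some scalars $b_\mu$. Take an independent $m\times m$ standard complex Gaussian matrix $V$. Given $u$, the matrix $V^*(I-uu^*)V$ has the law of $W^*W$ with $m-1$ rows. Averaging its $d$-th tensor power in the two possible orders gives $b_\mu c_\mu(m)=c_\mu(m-1)$.

If $\mu$ has more than $k$ parts, then $c_\mu(k)=0$. Otherwise, $c_\mu(k)$ is the product of the positive numbers $k+t$ over the contents $t$ of its boxes. Similarly, $b_\mu(m)$ is the product of the nonnegative numbers $1-1/(m+t)$. Moving a box to a higher row increases its content and does not increase the number of parts. Lemma 2(e) therefore proves both inequalities. ∎

**Lemma 5 (Positive moments).** For a unit tensor $X$ of type $\Lambda$, $k>d$, and every integer $p\ge1$,
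$$\mathbb E\|\mathcal S_k(X)\|^{2p}\le\exp\Big(\frac{p(p-1)\nu}{2(k-d)}\Big).$$

*Proof.* First let $X$ have a single type $\lambda$. Lemma 4 at order $dp$ and Lemma 2(d) give
$$\mathbb E\|W^{\otimes d}X\|^{2p}=\big\langle X^{\otimes p},\mathbb E(W^*W)^{\otimes dp}X^{\otimes p}\big\rangle\le c_{p\lambda}(k).$$
Split row $i$ of $p\lambda$ into $p$ segments of length $\lambda_i$. Since $k+j-i\ge k-d$,
$$\frac{c_{p\lambda}(k)}{c_\lambda(k)^p}=\prod_i\prod_{q=0}^{p-1}\prod_{j=1}^{\lambda_i}\Big(1+\frac{q\lambda_i}{k+j-i}\Big)\le\exp\Big(\frac{p(p-1)\|\lambda\|^2}{2(k-d)}\Big).$$

In general, the components of $X$ remain orthogonal after sketching. Hence $\|\mathcal S_k(X)\|^2$ is a convex combination of the corresponding quantities for the normalized components, with deterministic weights $\|\Pi_\lambda X\|^2$. Jensen's inequality completes the proof. ∎

### B.2 Removing one direction from all modes

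Fix $m>d$ and a unit tensor $Y\in(\mathbb C^m)^{\otimes d}\otimes\mathbb C^N$ of type $\Lambda$. For $u$ uniform on the unit sphere of $\mathbb C^m$, define
$$\xi=\sum_\lambda b_\lambda(m)^{-1}\big\|(I-uu^*)^{\otimes d}\Pi_\lambda Y\big\|^2.\tag{7}$$

**Lemma 6 (One step).** We have $\mathbb E\xi=1$ and $\mathbb E\xi^2\le\exp(\nu/(m-d)^2)$. Moreover, there is a random variable $\zeta\ge0$, with $\mathbb P[\zeta>t]\le e^{-t}$ for all $t\ge0$, such that
$$1-\xi\le\frac{2d+2\sqrt\nu\,\zeta}m.\tag{8}$$

*Proof.* The mean follows from Lemma 4, because $(I-uu^*)^{\otimes d}$ is an orthogonal projector.

For the second moment, convexity again reduces the claim to a single type $\lambda$. Telescoping along rows gives $b_\lambda(m)=\prod_i\frac{m-i}{m-i+\lambda_i}$. By Lemma 4 at order $2d$ and Lemma 2(d),
$$\mathbb E\xi^2\le\frac{b_{2\lambda}(m)}{b_\lambda(m)^2}=\prod_i\Big(1+\frac{\lambda_i^2}{(m-i)(m-i+2\lambda_i)}\Big)\le\exp\frac{\nu}{(m-d)^2}.$$

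For (8), the commuting projectors $P_j$ of Lemma 2(c) satisfy $\prod_j(I-P_j)\succeq I-\sum_jP_j$. Since $b_\lambda(m)\le1$,
$$1-\xi\le\Big\langle Y,\sum_jP_jY\Big\rangle=u^*Ru,\qquad R=\sum_{j=1}^dY_{(j)}Y_{(j)}^*,$$
where $Y_{(j)}$ is the mode-$j$ unfolding. The matrix $R$ is positive semidefinite and has trace $d$. By Lemma 2(c), its eigenvalues $r_i$ are at most $\max_{\lambda\in\Lambda}\lambda_1\le\sqrt\nu$.

Write $u=g/\|g\|$ with $g$ standard complex Gaussian, so that $\mathbb E[g^*Rg\mid u]=m\,u^*Ru$. Jensen's inequality and the bound $-\log(1-t)\le2t$ on $[0,1/2]$ give
$$\mathbb E\exp\frac{m\,u^*Ru}{2\sqrt\nu}\le\mathbb E\exp\frac{g^*Rg}{2\sqrt\nu}=\prod_i\Big(1-\frac{r_i}{2\sqrt\nu}\Big)^{-1}\le e^{d/\sqrt\nu}.$$
By Markov's inequality, $\zeta=(m\,u^*Ru-2d)_+/(2\sqrt\nu)$ has the required tail. ∎

**Lemma 7 (Truncated negative moment).** Let $\varepsilon\in(0,1/64]$, $m>k\ge2\nu/\varepsilon^2$, and $p=\varepsilon k/\nu$. Then
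$$\mathbb P[\xi<1/2]\le e^{-m/(8\sqrt\nu)},\qquad\mathbb E\big[\xi^{-p}\mathbf 1\{\xi\ge1/2\}\big]\le\exp\Big((1+C\sqrt\varepsilon)\frac{p^2\nu}{2(m-d)^2}\Big).$$

*Proof.* Since $m\ge8d$, inequality (8) shows that $\xi<1/2$ forces $\zeta>m/(8\sqrt\nu)$. This proves the first bound.

Put $y=(1-\xi)_+$ and note that $p\ge2/\varepsilon\ge2$. If $\xi\ge1/2$, then $\min\{\xi,1\}^{-p-2}\le e^{2(p+2)y}\le e^{4py}$. Taylor's formula at $1$ therefore gives
$$\xi^{-p}\mathbf 1\{\xi\ge1/2\}\le1-p(\xi-1)+\frac{p(p+1)}2(\xi-1)^2e^{4py}.\tag{9}$$
This also holds when $\xi<1/2$, since the right side is then positive. We split the expectation of $(\xi-1)^2e^{4py}$ at $y_0=4d/(m\sqrt\varepsilon)$.

*The event $y\le y_0$.* Here $4py\le16\sqrt\varepsilon$, because $d\le\nu$ and $k<m$. Also $\nu/(m-d)^2\le\varepsilon$, so Lemma 6 gives $\operatorname{Var}\xi\le(1+\varepsilon)\nu/(m-d)^2$. This event contributes at most $(1+C\sqrt\varepsilon)\nu/(m-d)^2$.

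*The event $y>y_0$.* Here $2d/m\le y/2$, so (8) gives $y\le4\sqrt\nu\,\zeta/m$. It follows that
$$\zeta>\frac d{\sqrt{\nu\varepsilon}}\ge\frac1{\sqrt\varepsilon},\qquad4py\le16\varepsilon\zeta\le\frac\zeta4.$$
This event contributes at most
$$\frac{16\nu}{m^2}\,\mathbb E\big[\zeta^2e^{\zeta/4}\mathbf 1\{\zeta>\varepsilon^{-1/2}\}\big]\le\frac{16\nu\sqrt\varepsilon}{m^2}\,\mathbb E\big[\zeta^3e^{\zeta/4}\big]\le\frac{C\nu\sqrt\varepsilon}{m^2}.$$

Now take expectations in (9), and use $\mathbb E\xi=1$, $p(p+1)\le(1+\varepsilon)p^2$, and $1+t\le e^t$. ∎

### B.3 Proof of Theorem 1

Assume that $\|X\|=1$ and $\varepsilon\le1/64$. Put $Z=\|\mathcal S_k(X)\|^2$ and $z=\varepsilon^2k/\nu$. If $z<2$, the right side of (3) exceeds one. We may therefore assume $z\ge2$, which gives $k-d\ge(1-\varepsilon^2/2)k$.

*Upper tail.* Put $t=\log(1+\varepsilon)$ and $\sigma^2=\nu/(k-d)$. Apply Lemma 5 with $p=\lceil t/\sigma^2\rceil$. Since $(p-1)\sigma^2\le t$,
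$$\mathbb P[Z>1+\varepsilon]\le e^{-pt/2}\le e^{-t^2/(2\sigma^2)}\le e^{-(1-C\varepsilon)z/2}.\tag{10}$$

*Lower tail.* Fix $K>k$ and a standard complex Gaussian matrix $W_K\in\mathbb C^{K\times n}$. For $m=K,\dots,k+1$, let $Q_m$ consist of the first $m-1$ rows of an independent Haar unitary matrix of size $m$, and set $W_{m-1}=Q_mW_m$. Each $W_m$ is standard complex Gaussian, and $Q_m^*Q_m=I-u_mu_m^*$ with $u_m$ uniform on the sphere.

Let $Y_m$ be the sketch $\mathcal S_m(X)$ built from $W_m$. It has type $\Lambda$, and
$$Y_{m-1}=\sum_\lambda b_\lambda(m)^{-1/2}\,Q_m^{\otimes d}\,\Pi_\lambda Y_m.$$
Thus $\|Y_{m-1}\|^2=\xi_m\|Y_m\|^2$, where, conditionally on all earlier steps, $\xi_m$ is the variable (7) for $Y=Y_m/\|Y_m\|$. If $Y_m=0$, we set $\xi_m=1$.

Put $w=k/(8\sqrt\nu)=z\sqrt\nu/(8\varepsilon^2)$. By Lemma 7, the probability that some $\xi_m$ is below $1/2$ is at most
$$\sum_{m>k}e^{-m/(8\sqrt\nu)}\le8\sqrt\nu\,e^{-w}\le\frac w2e^{-w}\le e^{-w/2}\le e^{-z}.$$

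Now take $p=\varepsilon k/\nu$, so that $p\varepsilon=p^2\nu/k=z$. Apply the second bound of Lemma 7 conditionally at each step. Since $\sum_{m>k}(m-d)^{-2}\le1/(k-d)$,
$$\mathbb E\prod_{m=k+1}^K\xi_m^{-p}\mathbf 1\{\xi_m\ge1/2\}\le e^{(1+C\sqrt\varepsilon)z/2}.$$
Markov's inequality gives, uniformly in $K$,
$$\mathbb P\Big[\prod_{m=k+1}^K\xi_m<e^{-\varepsilon}\Big]\le e^{-z}+e^{-(1-C\sqrt\varepsilon)z/2}.\tag{11}$$

As $K\to\infty$, we have $W_K^*W_K/K\to I_n$ in probability and $c_\lambda(K)/K^d\to1$. Hence $\|Y_K\|^2\to1$ in probability. For every $K$, the variable $Z$ has the law of $\|Y_K\|^2\prod_m\xi_m$. Since $1-\varepsilon<e^{-\varepsilon}$, letting $K\to\infty$ bounds $\mathbb P[Z<1-\varepsilon]$ by the right side of (11). Together with (10), this proves (3).

*The remaining claims.* All contents lie in $(-d,d)$, so
$$(1-d/k)^d\le c_\lambda(k)/k^d\le(1+d/k)^d.\tag{12}$$
With $\nu=d^2$ and $z\ge2$, these ratios lie in $[1-\varepsilon^2,1+\varepsilon^2]$. By orthogonality of the components, $\|(W/\sqrt k)^{\otimes d}X\|^2$ is within a factor $1\pm\varepsilon^2$ of $Z$. Apply (3) with $\varepsilon-2\varepsilon^2$ in place of $\varepsilon$ and enlarge $C$.

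Finally, choose $\varepsilon_0\le1/64$ with $C\sqrt{\varepsilon_0}\le1/2$. The last claim follows by applying (3) with $\min\{\varepsilon,\varepsilon_0\}$. ∎

### B.4 Proof of Theorem 2

We turn the decoder into a test between two distributions of tensors, and then bound the error of every such test.

Let $\lambda$ have $r$ parts, and put $t_i=\tau\lambda_i/\|\lambda\|^2$. Then
$$t_i\le\tau,\qquad\sum_i\lambda_it_i=\tau,\qquad k\sum_it_i^2=z.$$
Under the hypothesis $\pm$, draw independent real vectors $g_i\sim\mathcal N(0,e^{\pm t_i}I_n)$, $i\le r$, independently of $S$. Set
$$X=\frac{h_\lambda(g_1,\dots,g_r)}{n^{d/2}\,\|h_\lambda(e_1,\dots,e_r)\|}.$$
This tensor is real and has type $\lambda$ by Lemma 2(f).

The squared norm of $X$ is a product of leading principal minors of the matrix $(\langle g_i,g_j\rangle/n)_{i,j}$, and the index $i$ occurs in $\lambda_i$ of them. By the law of large numbers, $\|X\|^2\to e^{\pm\tau}$ in probability as $n\to\infty$. For $\varepsilon\le1/2$ we have $(1-\varepsilon)e^\tau>1>(1+\varepsilon)e^{-\tau}$. Thus, for large $n$, the test that answers $+$ when $D>1$ errs with probability at most $2\delta$ under each hypothesis. By averaging, there is a fixed $S$ for which the two errors sum to at most $4\delta$.

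The sketch $S^{\otimes d}X$ is a fixed multiple of $h_\lambda(Sg_1,\dots,Sg_r)$. It depends only on the projections of the $g_i$ onto the span of the rows of $\operatorname{Re}S$ and $\operatorname{Im}S$, which has dimension at most $2k$. After adding independent coordinates if necessary, the test is a function of independent planar vectors
$$w_{ij}\sim\mathcal N(0,e^{\pm t_i}I_2),\qquad i\le r,\ j\le k.$$

Let $p_\pm$ be the joint densities of these vectors, and put $E_{ij}=\|w_{ij}\|^2/2$. Direct calculation gives
$$B:=\int\sqrt{p_+p_-}=\prod_i(\cosh t_i)^{-k}\ge e^{-z/2},\qquad\ell:=\frac12\log\frac{p_+}{p_-}=\sum_{i,j}(E_{ij}\sinh t_i-t_i).$$
Under the density $p_0=\sqrt{p_+p_-}/B$, the $E_{ij}$ are independent exponential variables with means $1/\cosh t_i$. Therefore
$$|\mathbb E_0\ell|=k\sum_i(t_i-\tanh t_i)\le\frac{\tau z}3,\qquad\operatorname{Var}_0\ell=k\sum_i\tanh^2t_i\le z.$$

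The two errors of any test sum to at least $\int\min\{p_+,p_-\}$. By Jensen's inequality,
$$4\delta\ge\int\min\{p_+,p_-\}=B\,\mathbb E_0e^{-|\ell|}\ge\exp\Big(-\frac z2-\frac{\tau z}3-\sqrt z\Big).$$
This is (4). The last claim follows because $\log\frac1{4\delta}\ge\frac13\log\frac1\delta\ge\log2$ for $\delta\le1/8$. ∎

### B.5 Proof of Theorem 3

Assume that $\|X\|=1$. Let $W''$ be a third independent real Gaussian matrix, and put $U=W+\mathrm iW'$ and $V=W+\mathrm iW''$. Then
$$\mathbb E\|\mathcal R(X)\|^2=k^{-d}\,\mathbb E\big[(U^{\otimes d}X)^\top(V^{\otimes d}X)\big].$$
The product of any two entries of $U$ has mean zero, and the same holds for $V$. Also $\mathbb E[U_{ia}V_{i'a'}]=\mathbf 1\{i=i',a=a'\}$. Wick's formula therefore produces the same sum over permutations as in Lemma 4. By (12), for $k\ge d^2$,
$$\mathbb E\|\mathcal R(X)\|^2=\sum_\lambda\frac{c_\lambda(k)}{k^d}\|\Pi_\lambda X\|^2\in\Big[1-\frac{d^2}k,\ 1+\frac{2d^2}k\Big].\tag{13}$$

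Let $\mathcal R^{(j)}(X)$ be the sketch of order $d-1$ in which mode $j$ is treated as part of the batch mode. Differentiating under the expectation over $W'$, the derivative of $\mathcal R(X)$ with respect to $W$ in the direction $H$ is
$$k^{-1/2}\sum_{j=1}^d\mathcal R^{(j)}(X)\times_jH,$$
where $\times_j$ denotes multiplication along mode $j$. Hence $F=\|\mathcal R(X)\|$ satisfies, almost everywhere,
$$\|\nabla F\|_F\le\frac d{\sqrt k}\cdot\frac1d\sum_{j=1}^d\|\mathcal R^{(j)}(X)\|.\tag{14}$$

Let $\mathcal F_j$ consist of the norms of order-$j$ sketches of real tensors with norm at most one and arbitrary batch size. Estimates (13) and (14), applied at every order $j\le d$, verify the hypotheses of Lemma 3 with $\kappa=d/\sqrt k$ and $\Phi=F^2$. Thus $|F^2-\mathbb EF^2|\le\varepsilon/2$ with probability at least $1-\delta$. By (13), $|\mathbb EF^2-1|\le\varepsilon/2$. ∎

### B.6 Proof of Theorem 4

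We first show that a low-degree polynomial on the sphere has most of its mass near every equator.

**Lemma 8.** Let $k>d\ge1$, and let $u$ be uniform on the unit sphere of $\mathbb R^k$. Let $\varphi$ be an $\mathbb R^N$-valued polynomial of degree at most $d$, and let $\psi$ be an $\mathbb R^N$-valued square-integrable function. Then
$$\big\|\mathbb E[\langle\psi(u),\varphi(u)\rangle\,u]\big\|^2\le\frac{20d}k\,\mathbb E\|\psi\|^2\,\mathbb E\|\varphi\|^2.$$

*Proof.* By duality and the Cauchy–Schwarz inequality, it suffices to prove $\mathbb E[\ell^2\varphi^2]\le\frac{20d}k\mathbb E\varphi^2$ for scalar $\varphi$ and $\ell(u)=\langle w,u\rangle$ with $\|w\|=1$.

On the sphere, $\Delta\ell=-(k-1)\ell$ and $\|\nabla\ell\|\le1$. The expansion of $\varphi$ in spherical harmonics gives
$$\mathbb E\|\nabla\varphi\|^2\le d(d+k-2)\,\mathbb E\varphi^2\le2d(k-1)\,\mathbb E\varphi^2.$$
Integration by parts and Young's inequality yield
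$$(k-1)\,\mathbb E[\ell^2\varphi^2]=\mathbb E\langle\nabla\ell,\nabla(\ell\varphi^2)\rangle\le\mathbb E\varphi^2+\frac{k-1}2\,\mathbb E[\ell^2\varphi^2]+\frac2{k-1}\,\mathbb E\|\nabla\varphi\|^2.$$
Hence $\mathbb E[\ell^2\varphi^2]\le\frac{2(1+4d)}{k-1}\mathbb E\varphi^2\le\frac{20d}k\mathbb E\varphi^2$. ∎

*Proof of Theorem 4.* For the recursion, we allow $A$ and $B$ to be vector-valued. Let $a,b\in\mathbb R^k$ be $s$-correlated standard Gaussian vectors, and put $u=a/\|a\|$ and $v=b/\|b\|$. Define
$$\Phi(W)=\mathbb E_{u,v}\langle A(W^\top u),B(W^\top v)\rangle,\qquad F_A(W)=\big(\mathbb E_u\|A(W^\top u)\|^2\big)^{1/2}.$$
For fixed $u$, the vector $W^\top u$ is standard Gaussian, so $\mathbb EF_A^2=\|A\|_2^2$.

*Concentration.* The gradient of $\Phi$ with respect to column $i$ of $W$ is
$$\mathbb E\big[\langle\partial_iA(W^\top u),B(W^\top v)\rangle\,u\big]+\mathbb E\big[\langle A(W^\top u),\partial_iB(W^\top v)\rangle\,v\big].$$
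In the first term, replace $B(W^\top v)$ by $\varphi(u)=\mathbb E[B(W^\top v)\mid u]$. This conditional expectation is an $L^2$ contraction commuting with the orthogonal group, so it preserves each space of spherical harmonics. Thus $\varphi$ is a polynomial of degree at most $d$ on the sphere, and $\mathbb E\|\varphi\|^2\le F_B^2$.

Apply Lemma 8 and sum the squared bounds over $i$. Treating the second term symmetrically, we get
$$\|\nabla\Phi\|_F\le\sqrt{20d/k}\,\big(F_{\nabla A}F_B+F_AF_{\nabla B}\big).\tag{15}$$
For $B=A$ and $s=1$ we have $\Phi=F_A^2$, so (15) gives $\|\nabla F_A\|_F\le\sqrt{20d/k}\,F_{\nabla A}$ almost everywhere.

The polynomial $\nabla A$ has lower degree than $A$, and the Hermite expansion gives $\|\nabla A\|_2\le\sqrt d\,\|A\|_2$. Hence the families
$$\mathcal F_j=\{F_A:\ \deg A\le j,\ \|A\|_2\le1\}$$
satisfy the hypotheses of Lemma 3 with $\kappa=d\sqrt{20/k}$. Normalize $\|A\|_2=\|B\|_2=1$. By (15) and Lemma 3, $|\Phi-\mathbb E\Phi|\le\varepsilon/2$ with probability at least $1-\delta$.

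*The mean.* Given $u$ and $v$, the vectors $W^\top u$ and $W^\top v$ are $\langle u,v\rangle$-correlated standard Gaussians. Writing $A_j,B_j$ for the Hermite components of degree $j$,
$$|\mathbb E\Phi-\langle A,B\rangle_s|=\Big|\sum_{j\le d}\langle A_j,B_j\rangle_1\big(\mathbb E\langle u,v\rangle^j-s^j\big)\Big|\le d\,\mathbb E|\langle u,v\rangle-s|.$$
Moreover,
$$|\langle u,v\rangle-s|\le\Big|\frac{\langle a,b\rangle}k-s\Big|+\Big|\frac{\|a\|\|b\|}k-1\Big|.$$
The first term has mean at most $\sqrt{2/k}$. The second has mean at most $2\sqrt{2/k}$, since $\|a\|\|b\|$ lies between $\|a\|^2$ and $\|b\|^2$. The bias is therefore at most $5d/\sqrt k\le\varepsilon/2$. ∎

## Appendix C. Byzantine-robust Analysis

The high-probability argument in the last appendix of [1] proves (5), under the stated assumptions on the losses and the stepsize, for any fresh linear sketches with the following property. Conditionally on the past, with probability at least $1-\delta/T$, these three inequalities hold, with all gradients taken at $x^t$:

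1. $\sum_{i\in\mathcal G}\|S_t\nabla f_i\|^2\le(1+\varepsilon)\sum_{i\in\mathcal G}\|\nabla f_i\|^2$;
2. $|\langle S_t\nabla f_0,S_t\nabla f\rangle-\langle\nabla f_0,\nabla f\rangle|\le\varepsilon\|\nabla f_0\|\|\nabla f\|$;
3. $\|S_t\|^2\le\rho$.

*Proof of Corollary 1.* Put $q=\delta/(4T)$, and note that $\|S_tX\|=\|\mathcal S_k(X)\|$ for real $X$.

For the first inequality, stack the honest gradients along the batch mode. The result has type $\Lambda$, so Theorem 1 bounds the failure probability by $q$.

The second inequality is trivial if either gradient vanishes. Otherwise, normalize the two gradients, apply Theorem 1 to their sum and their difference, and use polarization. The failure probability is at most $2q$.

For the third, a real standard Gaussian $k\times n$ matrix has norm at most $\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$ [21]. Apply this with $t=\sqrt k$ to $\sqrt2\operatorname{Re}W$ and $\sqrt2\operatorname{Im}W$. Except with probability $2e^{-k/2}\le q$, we get $\|W\|^2\le2(2\sqrt k+\sqrt n)^2$. Since $k\ge2d$, we have $c_\lambda(k)\ge(k/2)^d$ for every $\lambda$, and so
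$$\|S_t\|^2\le\big(2\|W\|^2/k\big)^d\le\rho.$$
The three failure probabilities sum to at most $4q=\delta/T$. ∎
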